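# A rate dichotomy for the strongly convergent simultaneous cutter method on polyhedral minimal norm problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simultaneous cutter method of Nimana and Artsawang converges to the minimal norm common fixed point even when its control sequence oscillates. We determine how much speed this freedom gives for polyhedral cutters. The error is always at most a constant times the largest averaging weight generated by the control sequence, which gives $O(1/k)$ for the usual choice. If strict complementarity fails, then one redundant inequality makes this bound exact for constant or residual-proportional weights, and no admissible control sequence beats $1/k$ along any subsequence. If it holds, then for any prescribed $\eta_k\to0$ a problem-independent oscillating control sequence gives the error bound $e^{-k\eta_k}$ for all large $k$ in a fixed set of density one. For nonincreasing $\eta_k\ge 2(\log k)/k$, a control sequence of bounded variation can do this if and only if $\sum\eta_k/k<\infty$.

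*Key words and phrases:* cutter, minimal norm solution, Halpern iteration, rate of convergence, strict complementarity.

## 1. Introduction

Consider cutters $T_1,\dots,T_m$ on a real Hilbert space $\mathcal H$ whose common fixed point set $C$ is nonempty, and denote by $x^*$ the solution of

$$\text{minimize }\ \tfrac12\|x\|^2\quad\text{subject to }\ x\in C:=\bigcap_{i=1}^m\operatorname{Fix}T_i. \tag{1.1}$$

For this problem, Nimana and Artsawang [13] introduced the iteration

$$x_{k+1}=\delta_kx_k+\lambda_k\Big(\sum_{i=1}^m\omega_i(\delta_kx_k)T_i(\delta_kx_k)-\delta_kx_k\Big) \tag{1.2}$$

with dynamic weights $\omega_i$, and tested it on systems of linear inequalities. Their convergence theorem requires of the control sequence only that $\delta_k\to1$ and $\sum(1-\delta_k)=\infty$. They point out [13, Remark 3.1(ii)] that it dispenses with the condition

$$\sum_{k\ge1}|\delta_{k+1}-\delta_k|<\infty \tag{1.3}$$

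of Boţ, Csetnek and Meier [4]. However, all their experiments use the monotone sequences $\delta_k=1-a/(k+1)$. This suggests a question. *Can an oscillating control sequence make (1.2) faster, and does the removal of (1.3) give any rate that was not available before?*

The points $\delta_kx_k$ form an iteration of Halpern type. For nonexpansive operators, such iterations have residual $O(1/k)$ with suitable parameters [11, 15], but the residual does not control the distance to $x^*$. The closest work on that distance is by Barros, Guigues, Behling and Santos [2], who treat a broad class of projection-type operators on $\mathbb R^n$. For polyhedra their estimate is $O((1-\delta_k)^{1/2})$, which under their conditions on $(\delta_k)$ is at best $O(k^{-1/2})$.

Linear rates are known for other algorithms. Restarted Halpern methods [14] move the anchor, and so lose the minimal norm property in general. Dykstra's algorithm converges linearly for every finite consistent system of half-spaces [6], but it uses metric projections and stores a correction for each set. Here (1.2) is left unchanged, and only the predetermined numbers $\delta_k$ are chosen.

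We answer the question for *polyhedral cutters*. These include metric projections onto polyhedra and subgradient projections of piecewise affine convex functions. Assume that $0\notin C$, that the weights are regular and that $\lambda_k\in[\varepsilon,2-\varepsilon]$. Put $\alpha_0:=1$, $\alpha_k:=1-\delta_k$ and

$$W_k:=\max_{0\le j<k}\ \alpha_j\prod_{j<i<k}\delta_i. \tag{1.4}$$

The $k$ numbers in this maximum sum to one, so $W_k\ge1/k$. We prove the following.

1. For every control sequence, $\|x_k-x^*\|=O(W_k)$ (Theorem 3.1). In particular, $\delta_k=1-1/(k+1)$ gives the rate $O(1/k)$ in norm.
2. Suppose that strict complementarity fails at $x^*$. After one suitable redundant half-space is included, the error has the exact order $W_k$ for constant or residual-proportional weights, for every control sequence and every starting point (Theorem 3.2).
3. Given any $\eta_k\to0$, there are a control sequence and a set $G\subset\mathbb N$ of density one such that, on every strictly complementary problem, $\|x_k-x^*\|\le e^{-k\eta_k}$ for all large $k\in G$ (Theorem 4.1 and Remark 4.1).
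4. For nonincreasing $\eta_k\ge2(\log k)/k$, the third statement is compatible with (1.3) exactly when $\sum\eta_k/k<\infty$, and is never compatible with monotonicity of $(\delta_k)$ (Theorems 4.1 and 4.2).

Thus the rate $e^{-k/\log k}$ is attainable in this sense under the assumptions of [13], and is unattainable under (1.3).

Some of the ideas come from elsewhere. Lemma 2.2 is a form of the perceptron cycling theorem [3], and its proof is in the spirit of the convex Lyapunov constructions for the Skorokhod problem [7]. Geometrically decreasing steps for sharp minima are classical [8], and periodically increased step sizes are used in machine learning [12]. Strict complementarity is also known to improve the polynomial rate of the Frank–Wolfe method with predetermined steps [1, 16].

Section 2 contains the tools, and Section 3 the error estimates. Section 4 treats the choice of the control sequence. Section 5 specializes to linear inequalities, and Section 6 concludes.

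## 2. Preliminaries

We write $d(x,Q)$ for the distance from $x$ to $Q$, $P_Q$ for the metric projection, and $t^+:=\max\{t,0\}$. The convex cone generated by $A$ is $\operatorname{cone}A$, with $\operatorname{cone}\emptyset=\{0\}$.

An operator $T$ with a fixed point is a *cutter* if

$$\langle x-Tx,x-z\rangle\ge\|x-Tx\|^2\qquad(x\in\mathcal H,\ z\in\operatorname{Fix}T). \tag{2.1}$$

This implies $\|x-Tx\|\le d(x,\operatorname{Fix}T)$. Metric projections and subgradient projections are cutters [5]. We use two standard results.

**Proposition 2.1** (Hoffman [9]). *If $Q=\{x:\langle a_l,x\rangle\le b_l\text{ for all }l\}$ is nonempty and given by finitely many inequalities, then there is $H$ such that $d(x,Q)\le H\max_l(\langle a_l,x\rangle-b_l)^+$ for all $x$.*

The Hilbert space case follows from the Euclidean one by projecting onto the span of the $a_l$.

**Proposition 2.2** ([17, Lemma 2.5]). *Let $t_k\ge0$ satisfy $t_{k+1}\le(1-\alpha_k)t_k+\alpha_k\xi_k$, where $\alpha_k\in[0,1]$, $\sum\alpha_k=\infty$ and $\limsup\xi_k\le0$. Then $t_k\to0$.*

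**Definition 2.1.** A cutter $T$ is *polyhedral* if there are finitely many unit vectors $a_l$, numbers $b_l$ and $\kappa>0$ such that $\operatorname{Fix}T=\{x:\langle a_l,x\rangle\le b_l\text{ for all }l\}$ and, for every $x$,

$$\|x-Tx\|\ge\kappa\,d(x,\operatorname{Fix}T),\qquad x-Tx\in\operatorname{cone}\{a_l:\langle a_l,x\rangle\ge b_l-\|x-Tx\|\}. \tag{2.2}$$

The metric projection onto a nonempty polyhedron is a polyhedral cutter, because $x-Tx$ is a nonnegative combination of the normals active at $Tx$.

Another example is any subgradient projection of a finite maximum $f$ of nonconstant continuous affine functions with $\{f\le0\}\ne\emptyset$. Indeed, when $f(x)>0$, each subgradient is a convex combination of gradients of pieces that are positive at $x$. The subgradients are bounded, so Proposition 2.1 provides $\kappa$.

**Definition 2.2** ([5, 13]). Functions $\omega_i\ge0$ with $\sum_i\omega_i=1$ are *$\rho$-regular weights*, where $\rho>0$, if for each $x$ there is $j$ with
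$$\omega_j(x)\|x-T_jx\|^2\ge\rho\max_i\|x-T_ix\|^2.$$

We call the two examples given in [13] the *standard weights*. They are the positive constant weights and the residual-proportional weights
$$\omega_i(x)=\frac{\|x-T_ix\|}{\sum_j\|x-T_jx\|},$$
where the latter are taken to be $1/m$ on $C$. For a suitable $\rho>0$, standard weights are $\rho$-regular and also satisfy

$$\omega_i(x)\max_j\|x-T_jx\|\ge\rho\|x-T_ix\|\qquad(x\in\mathcal H,\ 1\le i\le m). \tag{2.3}$$

Now let $C=\{x:\langle a_l,x\rangle\le b_l\text{ for all }l\}$ be a nonempty polyhedron with $\|a_l\|=1$ and $0\notin C$. Let $J$ be the set of indices active at $x^*$, and put

$$u:=-x^*,\qquad N:=\operatorname{cone}\{a_l:l\in J\},\qquad M:=\operatorname{span}N,$$
$$S:=\{z:\langle a_l,z\rangle\le0\text{ for }l\in J\},\qquad D:=N+\mathbb Ru.$$

Here $N$ and $S$ are the normal and tangent cones of $C$ at $x^*$, so all these objects depend only on $C$. Optimality gives $u\in N$. The cone $D\subset M$ is finitely generated, and hence closed.

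**Definition 2.3.** The polyhedron $C$ is *nondegenerate* if strict complementarity holds, that is, if $u=\sum_{l\in J}\nu_la_l$ with all $\nu_l>0$. Otherwise it is *degenerate*.

Nondegeneracy means that $u$ lies in the relative interior of $N$, so it too depends only on $C$. It does not require the active normals to be independent.

**Lemma 2.1.**

(i) *There is $\sigma>0$ such that $\sigma\|z\|\le|\langle u,z\rangle|+d(z,S)+d(z,D)$ for all $z\in M$.*

(ii) *If $C$ is nondegenerate, then $D=M$.*

(iii) *If $C$ is degenerate, then there is a unit vector $g\in D$ with $\langle g,z\rangle\ge0$ for all $z\in D$. In particular, $g\perp u$.*

*Proof.* (i) The right-hand side is continuous and positively homogeneous, and $\dim M<\infty$. It therefore suffices to show that it vanishes only at $0$. If it vanishes at $z$, then $z\in S$, $z\perp u$ and $z=y+tu$ with $y\in N$. Hence $\|z\|^2=\langle y,z\rangle\le0$.

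(ii) Solving $u=\sum\nu_la_l$ for $-a_l$ shows that $-a_l\in D$ for every $l\in J$.

(iii) Let $L:=D\cap(-D)$, a subspace containing $u$, and let $E:=\{a_l:l\in J\}\setminus L$. Then $D=\operatorname{cone}E+L$.

If $E$ were empty, then for each $l\in J$ there would be $t_l>0$ with $t_lu-a_l\in N$. Adding these relations would show that $C$ is nondegenerate. Thus $Q:=\operatorname{conv}E+L$ is a nonempty closed convex subset of $D$. It does not contain $0$, since otherwise $-e\in D$ for some $e\in E$.

The minimal norm point $g_0$ of $Q$ satisfies $\langle g_0,z\rangle\ge\|g_0\|^2>0$ on $Q$. Hence $g_0\perp L$ and $\langle g_0,e\rangle>0$ for $e\in E$. Take $g=g_0/\|g_0\|$. □

We also need the following variant of the cycling theorem of [3], in which the step lengths are arbitrary.

**Lemma 2.2.** *For each finite set $A$ of unit vectors there is $K_A$ with the following property. If $\Delta>0$ and*
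$$z_{j+1}-z_j\in\operatorname{cone}\{a\in A:\langle a,z_{j+1}\rangle\le\Delta\}\qquad(0\le j<n),$$
*then $\|z_n\|\le\|z_0\|+K_A\Delta$.*

*Proof.* By scaling, assume $\Delta=1$. Let $\mathcal L$ be the finite family of spans of subsets of $A$, including $\{0\}$. Choose $\theta>0$ such that $d(a,L)\ge\theta$ whenever $L\in\mathcal L$ and $a\in A\setminus L$. Define

$$c_0:=0,\qquad c_{r+1}:=c_r+\theta^{-2}(2+\sqrt{c_r})^2,\qquad \Phi(z):=\max_{L\in\mathcal L}\{d(z,L)^2+c_{\dim L}\}.$$

Since $\|z\|^2\le\Phi(z)\le\|z\|^2+c_{|A|}$, it suffices to prove $\Phi(z_{j+1})\le\Phi(z_j)$.

Let $L$ attain the maximum at $z_{j+1}$, and put $r:=\dim L$ and $p:=P_{L^\perp}z_{j+1}$. Comparing $L$ with $\{0\}$ gives $\|P_Lz_{j+1}\|\le\sqrt{c_r}$. For $a\in A\setminus L$, comparing $L$ with $L+\mathbb Ra$ gives

$$\frac{\langle a,p\rangle^2}{d(a,L)^2}\ge c_{r+1}-c_r,\qquad\text{and so}\qquad|\langle a,p\rangle|\ge2+\sqrt{c_r}.$$

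If also $\langle a,z_{j+1}\rangle\le1$, then $\langle a,p\rangle\le1+\sqrt{c_r}$, and therefore $\langle a,p\rangle<0$. For $a\in L$ we have $\langle a,p\rangle=0$. It follows that $\langle z_{j+1}-z_j,p\rangle\le0$, and hence

$$\Phi(z_j)\ge\|p-P_{L^\perp}(z_{j+1}-z_j)\|^2+c_r\ge\|p\|^2+c_r=\Phi(z_{j+1}).\qquad\square$$

## 3. Algorithm and its rates of convergence

We first restate the method of [13] and fix the hypotheses.

---

**Algorithm 1** (Nimana and Artsawang)

**Initialization:** Fix sequences $(\delta_k)$ and $(\lambda_k)$, weights $\omega_i$ and a point $x_1\in\mathcal H$.

**Iterative steps:** For $k\ge1$, compute
$$y_k:=\delta_kx_k,\qquad x_{k+1}:=y_k-\lambda_k\sum_{i=1}^m\omega_i(y_k)(y_k-T_iy_k).$$

---

**Assumption 3.1.**

(i) The $T_i$ are polyhedral cutters, $C\ne\emptyset$ and $0\notin C$.

(ii) The weights are $\rho$-regular, and $\lambda_k\in[\varepsilon,2-\varepsilon]$ for some $\varepsilon\in(0,1)$.

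(iii) The control sequence is *admissible*: $\delta_k\in(0,1)$, $\delta_k\to1$ and $\sum(1-\delta_k)=\infty$.

A *run* is a sequence $(x_k)$ generated by Algorithm 1 under Assumption 3.1. Constants, and the meaning of "large $k$", may depend on the run.

**Remark 3.1.** If $0\in C$, then simply $\|x_{k+1}\|\le\delta_k\|x_k\|$. The value $\delta_k=0$, which [13] permits, can occur only finitely often and merely restarts the method.

We describe $C$ by joining the lists of inequalities attached to the $T_i$ in Definition 2.1. In the proofs of this section we rescale the problem so that $\|u\|=\|x^*\|=1$. Put

$$\pi_k:=\prod_{1\le j<k}\delta_j,\qquad v_k:=\frac{\alpha_k}{\pi_{k+1}},\qquad V_k:=\max_{0\le j<k}v_j.$$

Then $v_0=1$, $W_k=\pi_kV_k$ and $\sum_{j<k}v_j=1/\pi_k\to\infty$. We work with the rescaled quantities

$$X_k:=\frac{P_M(x_k-x^*)}{\pi_k},\quad Y_k:=\frac{P_M(y_k-x^*)}{\pi_{k+1}},\quad p_k:=\frac{y_k-x_{k+1}}{\pi_{k+1}},\quad d_k:=\frac{d(y_k,C)}{\pi_{k+1}}.$$

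Since $y_k-x^*=\delta_k(x_k-x^*)+\alpha_ku$, we have

$$Y_k=X_k+v_ku. \tag{3.1}$$

**Lemma 3.1.** *For every run there are $q,\gamma\in(0,1)$, $\xi\ge0$ and $k_0$ such that, for $k\ge k_0$:*

(i) *$d_k=d(Y_k,S)$ and $d_{k+1}\le qd_k+v_{k+1}$;*

(ii) *each $y_k-T_iy_k$, and hence $p_k$, lies in $\operatorname{cone}\{a_l:l\in J,\ \langle a_l,Y_k\rangle\ge-d_k\}$;*

(iii) *$X_{k+1}=Y_k-p_k$, $\|p_k\|\le2d_k$ and $\|X_{k+1}\|^2\le\|Y_k\|^2-\gamma d_k^2$;*

(iv) *$\|x_k-x^*\|^2=\pi_k^2(\|X_k\|^2+\xi^2)$.*

*Proof.* Let $z\in C$. As in [13, (3.5)], inequality (2.1) and the convexity of $\|\cdot\|^2$ give
$$\|x_{k+1}-z\|^2\le\|y_k-z\|^2-\lambda_k(2-\lambda_k)\sum_i\omega_i(y_k)\|y_k-T_iy_k\|^2.$$
By regularity of the weights, (2.2) and Proposition 2.1, there is $\gamma\in(0,1)$ such that

$$\|x_{k+1}-z\|^2\le\|y_k-z\|^2-\gamma\,d(y_k,C)^2. \tag{3.2}$$

Taking $z=P_Cy_k$ gives $d(x_{k+1},C)\le q\,d(y_k,C)$ with $q:=\sqrt{1-\gamma}$. The function $d(\cdot,C)$ is convex and $d(0,C)=1$, so
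$$d(y_{k+1},C)\le q\delta_{k+1}d(y_k,C)+\alpha_{k+1}.$$
This is the recursion in (i). It also shows that $d(y_k,C)\to0$ and $d(x_k,C)\to0$.

Since $\langle u,x_k-x^*\rangle\le d(x_k,C)$, inequality (3.2) gives
$$\|x_{k+1}-x^*\|^2\le\delta_k\|x_k-x^*\|^2+\alpha_k\big(2d(x_k,C)+\alpha_k\big).$$
By Proposition 2.2, $x_k\to x^*$, and hence $y_k\to x^*$.

The set $C-x^*$ is contained in $S$ and coincides with it near $0$. Moreover, $S+M^\perp=S$. Therefore $d_k=d(Y_k,S)$ for large $k$, which completes (i).

Next, $\|y_k-T_iy_k\|\le d(y_k,C)=\pi_{k+1}d_k$. For $l\notin J$ and large $k$ we have $\langle a_l,y_k\rangle<b_l-d(y_k,C)$. Thus (2.2) gives (ii), and also $\|p_k\|\le2d_k$.

In particular $p_k\in M$, so $x_{k+1}$ and $y_k$ have the same component in $M^\perp$. Now (iii) follows from (3.2) with $z=x^*$. Finally, $x^*\in M$, so $P_{M^\perp}(x_k-x^*)/\pi_k$ is eventually constant. This proves (iv). □

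Our first estimate places no further restriction on the polyhedron or the control sequence.

**Theorem 3.1.** *Every run satisfies $\|x_k-x^*\|=O(W_k)$.*

*Proof.* By Lemma 3.1(i), there is $K>0$ such that $d_k\le KV_n$ whenever $k_0\le k<n$. Fix $n>k_0$. We apply Lemma 2.2, with $A=\{\pm a_l:l\in J\}$ and $\Delta=3KV_n$, to the sequence
$$X_{k_0},\ Y_{k_0},\ X_{k_0+1},\ \dots,\ Y_{n-1},\ X_n.$$

The step $Y_k-X_k=v_ku$ is a nonnegative combination of the $a_l$ with $l\in J$. Each of these satisfies $\langle a_l,Y_k\rangle\le d(Y_k,S)\le\Delta$.

By Lemma 3.1(ii) and (iii), the step $X_{k+1}-Y_k=-p_k$ is a nonnegative combination of vectors $-a_l$ with
$$\langle-a_l,X_{k+1}\rangle\le d_k+\|p_k\|\le\Delta.$$

Hence $\|X_n\|\le\|X_{k_0}\|+3K_AKV_n$. Since $V_n\ge1$, Lemma 3.1(iv) finishes the proof. □

Both sides of the dichotomy rest on the next inequality. Set

$$s_k:=\langle u,Y_k\rangle,\qquad\phi_k:=d(X_k,D)=d(Y_k,D),\qquad Z_k:=\|X_k\|+v_k.$$

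For $k\ge k_0$, both $d_k$ and $\|X_{k+1}\|$ are at most $\|Y_k\|$, and $\|Y_k\|\le Z_k$.

**Lemma 3.2.** *There is $c\in(0,1/4]$ such that, for $k\ge k_0$,*

$$\|X_{k+1}\|^2\le\|X_k\|^2-v_k\big(cZ_k-4s_k^+-2\phi_k\big). \tag{3.3}$$

*Proof.* By (3.1) and Lemma 3.1(iii),
$$\|X_{k+1}\|^2\le\|X_k\|^2+2v_ks_k-v_k^2-\gamma d_k^2.$$
Let $\tau:=\sqrt{\gamma/2}<1$. Lemma 2.1(i) gives
$$s_k\le2s_k^+-\tau|s_k|\le2s_k^+-\tau\sigma\|Y_k\|+\tau d_k+\phi_k.$$
Using $2\tau v_kd_k\le v_k^2/2+\gamma d_k^2$, we obtain
$$\|X_{k+1}\|^2\le\|X_k\|^2-v_k\big(2\tau\sigma\|Y_k\|+v_k/2-4s_k^+-2\phi_k\big).$$
Since $Z_k\le\|Y_k\|+2v_k$, we may take $c=\min\{2\tau\sigma,1/4\}$. □

Suppose now that $C$ is degenerate. Take $g$ from Lemma 2.1(iii), and take $t\ge1$ so large that $g+tu\in N$. The half-space

$$H_0:=\{x:\langle g+tu,x-x^*\rangle\le0\} \tag{3.4}$$

contains $C$, and its construction uses only $C$.

**Theorem 3.2.** *Let $C$ be degenerate, and suppose that one of the operators $T_i$ is $P_{H_0}$. Then for every run whose weights satisfy (2.3) there is $K>0$ such that*
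$$K^{-1}W_k\le\|x_k-x^*\|\le KW_k\qquad\text{for all large }k.$$
*In particular, $\liminf_k k\|x_k-x^*\|>0$.*

*Proof.* The upper bound is Theorem 3.1. For the lower bound, let $T_1=P_{H_0}$ and put

$$\beta:=\sqrt{1+t^2},\quad a_0:=\frac{g+tu}{\beta},\quad r_k:=\langle a_0,Y_k\rangle^+,\quad\mu_k:=\lambda_k\omega_1(y_k)r_k.$$

Then $y_k-T_1y_k=\pi_{k+1}r_ka_0$. Throughout the proof, $k\ge k_0$.

**Step 1: the distance $\phi_k$ is nondecreasing and controls the $\mu_k$.** We have $X_{k+1}=X_k-e$ with $e:=p_k-v_ku\in D$. Since $D+e\subset D$,
$$\phi_{k+1}=d(X_k,D+e)\ge\phi_k.$$
By Lemma 3.1(ii), $p_k-\mu_ka_0\in N$. Therefore
$$\langle g,X_k-X_{k+1}\rangle=\langle g,p_k\rangle\ge\mu_k/\beta.$$
Also, $\langle g,z\rangle\ge-d(z,D)$ for every $z$. Summing gives

$$\sum_{k_0\le k<n}\mu_k\le\beta\big(\|X_{k_0}\|+\phi_n\big). \tag{3.5}$$

**Step 2: elimination of $s_k$ from (3.3).** We have
$$ts_k=\beta\langle a_0,Y_k\rangle-\langle g,Y_k\rangle\le\beta r_k+\phi_k,$$
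so $s_k^+\le2r_k+\phi_k$. Condition (2.3) gives $\rho r_k\le\omega_1(y_k)d_k$, and hence $r_k^2\le\mu_kZ_k/(\varepsilon\rho)$. Consequently,
$$8r_k\le\frac c2Z_k+\frac{32}{c\varepsilon\rho}\mu_k.$$
Thus, for a constant $K_1$, inequality (3.3) yields

$$\|X_{k+1}\|^2\le\|X_k\|^2-\frac c2v_k(Z_k-B_k),\qquad B_k:=K_1(\mu_k+\phi_k). \tag{3.6}$$

**Step 3: some $\phi_k$ is positive.** We claim that

$$\|X_{k+1}\|\le\|X_k\|-\frac c8v_k+4B_k. \tag{3.7}$$

If $Z_k\ge2B_k$, then (3.6) gives $\|X_k\|^2-\|X_{k+1}\|^2\ge cv_kZ_k/4$. Since $\|X_k\|+\|X_{k+1}\|\le2Z_k$, this implies (3.7). If $Z_k<2B_k$, then $\|X_{k+1}\|+cv_k/8\le2Z_k<4B_k$, which again implies (3.7).

If all $\phi_k$ vanished, then (3.5) would give $\sum B_k<\infty$. By (3.7), this contradicts $\sum v_k=\infty$. So $\phi_{k_1}>0$ for some $k_1\ge k_0$.

**Step 4: comparison of $V_n$ with $\phi_n$.** For $n>k_1$ we have $\phi_n\ge\phi_{k_1}>0$. By Step 1, there is therefore $K_2$, independent of $n$, such that $B:=K_2\phi_n$ satisfies
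$$B\ge\|X_{k_0}\|,\qquad B\ge V_{k_0},\qquad B\ge B_k\quad(k_0\le k<n).$$

By induction, $\|X_k\|\le B$ for $k_0\le k\le n$. Indeed, if $Z_k\ge B$, then (3.6) gives $\|X_{k+1}\|\le\|X_k\|$. Otherwise $\|X_{k+1}\|\le Z_k<B$.

Now (3.6) and $Z_k\ge v_k$ give $\frac c2v_k(v_k-B)\le B^2$. Hence $v_k\le(1+2/c)B$ for $k_0\le k<n$, and so
$$V_n\le(1+2/c)K_2\phi_n\le(1+2/c)K_2\|X_n\|.$$
Multiplying by $\pi_n$ and using Lemma 3.1(iv) gives the lower bound. □

In the nondegenerate case, large past values of $\alpha_k$ do no harm, provided that $\alpha_k$ never falls abruptly. Upward jumps are unrestricted.

**Theorem 3.3.** *Let $C$ be nondegenerate, and suppose that*

$$\liminf_{k\to\infty}\alpha_{k+1}/\alpha_k\ge1. \tag{3.8}$$

*Then every run satisfies $\|x_k-x^*\|=O(\alpha_k+\pi_k)$.*

*Proof.* By (3.8), $\limsup v_k/v_{k+1}\le1$. Lemma 3.1(i) gives
$$\frac{d_{k+1}}{v_{k+1}}\le q\,\frac{v_k}{v_{k+1}}\cdot\frac{d_k}{v_k}+1,$$
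so $d_k\le Kv_k$ for some $K>0$. We have $\phi_k=0$ by Lemma 2.1(ii). Also $s_k\le d(Y_k,S)=d_k$, because $u\in N$. Hence (3.3) gives, for $k\ge k_0$,
$$\|X_{k+1}\|^2\le\|X_k\|^2-v_k\big(c\|X_k\|-4Kv_k\big).$$

Put $B:=8K/c$. If $\|X_k\|\ge Bv_k$, then the right-hand side is at most $\|X_k\|^2-\frac c2v_k\|X_k\|$, and so

$$\|X_{k+1}\|\le\|X_k\|-\frac c4v_k. \tag{3.9}$$

Since $\sum v_k=\infty$, it follows that $\|X_k\|<Bv_k$ for infinitely many $k$. At each such index, $\|X_{k+1}\|\le Z_k\le(B+1)v_k$.

Combining this with (3.9), we find for all large $k$ that
$$\|X_k\|\le(B+2)v_k\quad\Longrightarrow\quad\|X_{k+1}\|\le(B+2-c/4)v_k\le(B+2)v_{k+1}.$$
The premise holds infinitely often, and therefore for all large $k$. Since $\pi_kv_k=\alpha_k/\delta_k$, Lemma 3.1(iv) completes the proof. □

## 4. The choice of the control sequence

The two terms in Theorem 3.3 compete, because $\pi_k$ is small only if earlier values of $\alpha_j$ were large. An oscillating sequence can make both terms very small at most indices. Consider target rates $e^{-k\eta_k}$, where

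$$(\eta_k)\text{ is positive and nonincreasing},\qquad\eta_k\to0,\qquad k\eta_k\ge2\log k\ \text{ for large }k. \tag{4.1}$$

The *density* of $G\subset\mathbb N$ is the limit of $|G\cap[1,k]|/k$, and its *lower density* is the corresponding lower limit.

**Theorem 4.1.** *Let $(\eta_k)$ satisfy (4.1). There are an admissible control sequence and a set $G$ of density one, both depending only on $(\eta_k)$, such that every run with this control sequence and nondegenerate $C$ satisfies*

$$\|x_k-x^*\|\le e^{-k\eta_k}\qquad\text{for all large }k\in G. \tag{4.2}$$

*If $\sum\eta_k/k<\infty$, then the control sequence can be chosen to satisfy (1.3).*

*Proof.* Choose positive numbers $\theta_n\to0$ such that
$$h_n:=4\eta_{2^n}/\theta_n\to0,$$
for instance $\theta_n=\sqrt{\eta_{2^n}}$. Put $L_n:=\lceil\theta_n2^n\rceil$. Take $n_0$ such that $h_n<1$ and $2L_n<2^n$ for $n\ge n_0$. Define $\alpha_k:=1/2$ for $1\le k<2^{n_0}$, and

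$$\alpha_{2^n+j}:=h_n(1-h_n)^{(j-L_n)^+}\qquad(n\ge n_0,\ 0\le j<2^n). \tag{4.3}$$

Thus each dyadic block consists of a short plateau followed by geometric decay. Let
$$G:=\{2^n+j:n\ge n_0,\ 2L_n\le j<2^n\}.$$

Since $L_n=o(2^n)$, the set $G$ has density one. The control sequence is admissible, because $h_n\to0$ and $h_nL_n\ge4\cdot2^n\eta_{2^n}\to\infty$. For $k\in G\cap[2^n,2^{n+1})$,

$$\max\{\alpha_k,\pi_k\}\le(1-h_n)^{L_n}\le\exp(-4\cdot2^n\eta_{2^n})\le e^{-2k\eta_k}. \tag{4.4}$$

We next check (3.8). Within the $n$-th block, $\alpha_{k+1}/\alpha_k\ge1-h_n$. The last index $k=2^{n+1}-1$ of the block lies in $G$. So, for large $n$, (4.1) and (4.4) give
$$\alpha_k\le k^{-4}\le\eta_{k+1}\le h_{n+1}=\alpha_{k+1}.$$
Theorem 3.3 and (4.4) now give $\|x_k-x^*\|=O(e^{-2k\eta_k})$ on $G$. Since $k\eta_k\to\infty$, this proves (4.2).

Finally, suppose that $\sum\eta_k/k<\infty$, or equivalently that $\sum_n\eta_{2^n}<\infty$. Choose $\theta_n:=(\sum_{l\ge n}\eta_{2^l})^{1/2}$. Then
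$$h_n=4(\theta_n^2-\theta_{n+1}^2)/\theta_n\le8(\theta_n-\theta_{n+1}),$$
so $\sum h_n<\infty$. The variation of $(\alpha_k)$ on the $n$-th block, including the jump to the next block, is at most $2h_n+h_{n+1}$. Hence (1.3) holds. □

A single half-plane shows that Theorem 4.1 is sharp. Take

$$\mathcal H=\mathbb R^2,\quad C=\{x:x^{(1)}\ge1\},\quad m=1,\quad T_1=P_C,\quad\lambda_k=\tfrac12,\quad x_1=(0,1). \tag{4.5}$$

This set $C$ is nondegenerate, and $x^*=(1,0)$.

**Theorem 4.2.** *Consider (4.5) with any admissible control sequence, and let $G\subset\mathbb N$ have positive lower density.*

(i) *We have $\sum_k\|x_k-x^*\|=\infty$ and $\|x_k-x^*\|^{1/k}\to1$.*

(ii) *If $(\delta_k)$ is monotone, then $\sum_{k\in G}\|x_k-x^*\|=\infty$.*

(iii) *If (1.3), (4.1) and (4.2) hold, then $\sum\eta_k/k<\infty$.*

*Proof.* A direct computation gives $x_k=(1-e_k,\pi_k)$, where $e_1=1$ and $e_{k+1}=(\delta_ke_k+\alpha_k)/2$. Therefore

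$$\|x_k-x^*\|\ge\max\{\alpha_{k-1}/2,\ \pi_k\}. \tag{4.6}$$

(i) This follows from (4.6), the boundedness of $(x_k)$, and the relations $\sum\alpha_k=\infty$ and $\pi_k^{1/k}\to1$.

(ii) Here $(\alpha_k)$ is nonincreasing. For some integer $b$, the $j$-th element of $G$ is at most $bj$ for every $j$. By (4.6), the sum is at least $\frac12\sum_j\alpha_{bj}=\infty$.

(iii) Choose an integer $b\ge2$ such that $1/b$ is less than the lower density of $G$. For each large $n$ there is then an index $k_n\in G\cap(b^n,b^{n+1}]$. By (4.1), (4.2) and (4.6), we have $\alpha_{k_n-1}\le2b^{-n}$.

Put $\bar\alpha_n:=\max\{\alpha_k:b^n\le k<b^{n+1}\}$. For large $n$, this number is at most $2b^{-n}$ plus the variation of $(\alpha_k)$ on $[b^n,b^{n+1})$. Thus (1.3) gives $\sum\bar\alpha_n<\infty$.

There is $K$ with $-\log\delta_k\le K\alpha_k$ for all $k$. Using (4.2) and (4.6) again, we get, for large $n$,
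$$b^n\eta_{b^{n+1}}\le k_n\eta_{k_n}\le-\log\pi_{k_n}\le K\sum_{l=0}^nb^{l+1}\bar\alpha_l.$$
Dividing by $b^n$ and summing over $n$ gives $\sum_n\eta_{b^n}<\infty$. Since $(\eta_k)$ is nonincreasing, this is equivalent to $\sum\eta_k/k<\infty$. □

Under (4.1) the sequence $e^{-k\eta_k}$ is summable. Part (i) therefore shows that the complement of $G$ in Theorem 4.1 cannot be finite. It also shows that $\eta_k$ cannot be replaced by a positive constant. Part (ii) shows that oscillation is necessary, and part (iii) shows that the series condition is exact.

**Remark 4.1.**

(i) Every null sequence is majorized by one satisfying (4.1). So the first assertion of Theorem 4.1 holds for every $\eta_k\to0$.

(ii) The set $G$ is known in advance. At time $k$ one may report the latest iterate whose index lies in $G$. That index is $(1-o(1))k$, so under the hypotheses of Theorem 4.1 the reported point has error at most $\exp(-(1-o(1))k\eta_k)$ at *every* large $k$. This costs one additional stored vector.

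## 5. Minimal norm solution to linear feasibility problems

We return to the problem used in the experiments of [13]:

$$\text{minimize }\ \tfrac12\|x\|^2\quad\text{subject to }\ \langle a_i,x\rangle\le b_i,\quad i=1,\dots,m. \tag{5.1}$$

Assume that its feasible set $C$ is nonempty and does not contain $0$. A *description* of $C$ is a finite family of closed half-spaces with intersection $C$. In this section, runs use the metric projections onto these half-spaces and standard weights.

**Corollary 5.1.** *The following statements are equivalent.*

(i) *$C$ is nondegenerate.*

(ii) *There are an admissible control sequence and a set $G$ of density one such that, for every description of $C$, every run with this sequence satisfies $\|x_k-x^*\|\le e^{-k/\log k}$ for all large $k\in G$.*

(iii) *For every description of $C$, some run satisfies $\liminf_k k\|x_k-x^*\|=0$.*

*Proof.* Theorem 4.1 shows that (i) implies (ii), and (ii) clearly implies (iii). If $C$ is degenerate, add the half-space (3.4) to any description. By Theorem 3.2, (iii) fails for the resulting description. □

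**Corollary 5.2.** *Let $\delta_k=1-a/(k+1)$ with $0<a<2$. Then every run satisfies*
$$\|x_k-x^*\|=O\big(k^{-\min\{a,1\}}\big).$$
*If $C$ is degenerate and its description contains $H_0$, then this order is exact. In that case no admissible control sequence gives a smaller order than $a\ge1$ does.*

*Proof.* Here $\pi_k$ has order $k^{-a}$ and $v_k$ has order $k^{a-1}$. So $W_k$ has order $k^{-\min\{a,1\}}$. Apply Theorems 3.1 and 3.2. □

**Remark 5.1.** The obstruction already occurs for two half-planes, neither of them redundant. For
$$C=\{x\in\mathbb R^2:x^{(1)}\ge1,\ x^{(1)}-x^{(2)}\ge1\},$$
we have $x^*=(1,0)$. With $g=(0,1)$ and $t=1$, the second half-plane is $H_0$. Every run on this system therefore satisfies $\liminf k\|x_k-x^*\|>0$.

The hypothesis on $H_0$ cannot simply be omitted from Theorem 3.2. The system $x^{(1)}\ge1$, $x^{(2)}\le0$ is also degenerate. With constant weights and $x_1=0$, its second inequality is never violated. The iterates are then those of a run for the first half-plane alone, to which Theorem 4.1 applies.

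## 6. Conclusion

For polyhedral cutters, strict complementarity decides whether the control sequence can accelerate Algorithm 1 for every description of the feasible set. When it fails, one redundant inequality fixes the error for standard weights at the order $W_k\ge1/k$. When it holds, every prescribed subexponential rate is attained on a set of density one by a problem-independent sequence. Among the rates satisfying (4.1), those that require the removal of (1.3) are exactly those with $\sum\eta_k/k=\infty$.

The estimates are asymptotic, and their constants depend on the problem and the run. We make no claim about practical running times or about nonpolyhedral cutters. The iteration of Halpern [10] with general nonexpansive operators is also outside the scope of these results.
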